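\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\Loss}{\mathcal L}

\begin{document}

\title{Regret of the double Vovk-Azoury-Warmuth algorithm against kernels outside its dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VAW$^2$ algorithm of Rokhlin and Gurtovaya trains one random feature expert for each kernel of a dictionary, and combines the experts with weights of arbitrary sign. With $T^{1/2}$ features per kernel, its expected regret against any dictionary kernel is $O(T^{1/2}\ln T)$. We determine its worst-case regret against Gaussian kernels whose bandwidths are \emph{not} in the dictionary, uniformly in the dimension and for dictionaries of polylogarithmic size. The answer depends on the joint law of the features of different kernels, which plays no role in the known bounds. For independent features and the best regularization, the regret is of order $T^{3/4}$ up to logarithmic factors. If all kernels rescale the same random frequencies, it is $O(T^{1/2}\ln T)$ with $O(\ln^2T)$ kernels, and the loss is within $O(\ln^3T)$ of that of the best expert in the whole continuum. If the experts are combined with convex weights, the regret is linear up to logarithmic factors, however their features are coupled.
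\end{abstract}

\section{Introduction}\label{sec:1}
The Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk2001,Azoury2001} is a standard method of online least squares regression. Its kernel version attains the optimal regret $O(T^{1/2})$ against a ball of a reproducing kernel Hilbert space (RKHS) \cite{Gammerman2004,Vovk2006}. When a suitable kernel is unknown, one usually fixes a dictionary of kernels, trains an expert on $m$ random Fourier features \cite{Rahimi2007} for each of them, and aggregates the experts \cite{Sahoo2019,Shen2019}.

Rokhlin and Gurtovaya \cite{RG} use VAW both for the experts and for their aggregation. For this algorithm, called VAW$^2$, and $m\propto T^{1/2}$ they prove the expected regret bound $O(T^{1/2}\ln T)$ against each RKHS of the dictionary. They get the same rate for aggregation by exponential weights. Their experiments use inputs in the unit ball and a geometric grid of bandwidths. On the real datasets VAW$^2$ beats the convex rules, and it gives negative weights to many experts. The proofs do not use this freedom: the second level is compared with a single expert, as it is in the later work \cite{RK}.

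We ask what VAW$^2$ guarantees when the right bandwidth lies between the grid points. In low dimension there is an easy answer. For the kernels $e^{-\gamma\|x-x'\|^2}$ on $\mathbb R^d$, passing from $\gamma$ to $\gamma'>\gamma$ multiplies the RKHS norm of a function by at most $(\gamma'/\gamma)^{d/4}$ \cite{Steinwart2006}, so $O(d)$ kernels cover a fixed range. We are interested in guarantees that do not depend on $d$.

Let the number of kernels be polylogarithmic in $T$, and let $m\propto T^{1/2}$. Consider the worst-case expected regret against the unit balls of all Gaussian RKHS from a fixed range of bandwidths. With the best dictionary and the best regularization of the experts, it has the following order, up to logarithmic factors.
\begin{center}
\begin{tabular}{llll}
\toprule
Second level & Features of different kernels & Regret & \\
\midrule
VAW & common & $T^{1/2}$ & Theorem \ref{th:1}\\
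VAW & independent & $T^{3/4}$ & Theorems \ref{th:2}, \ref{th:3}\\
any convex rule & any joint law & $T$ & Theorem \ref{th:4}\\
\bottomrule
\end{tabular}
\end{center}
Against a dictionary kernel all three rows have the rate $T^{1/2}$. The difference arises as follows. In high dimension an expert with a slightly wrong bandwidth makes a systematic error, and these errors can have the same sign for all experts. Signed weights cancel them by interpolation in the bandwidth. However, a mismatched expert can also acquire a long weight vector, which amplifies the noise of its random features. Interpolation cancels this noise if the features are common, and cannot do so if they are independent.

Continuous families of Gaussian kernels have been studied in the statistical setting \cite{Ying2007}, where aggregation over a dyadic grid gives adaptive rates \cite{Jun2026}. The closest online result that we know is \cite{Zhang2021}. It gives $O(T^{1/2})$ bounds, under its own assumptions, for algorithms that change the kernel during learning. These papers do not address what a fixed dictionary of separately trained experts can achieve.

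Several of our tools are borrowed. Signed combinations over a hyperparameter are the basis of Richardson extrapolation \cite{Bach2021}. Common random numbers are a classical device of simulation \cite{Glasserman1992}, and frequencies are rescaled by the length-scale in sparse spectrum regression \cite{Lazaro2010}. Analyticity in a scale parameter is derived from coercivity in \cite{Gimperlein}, in a sector that narrows with the dimension. Spectral approximation by random features is analyzed through matrix concentration in \cite{Avron2017}; we need it for complex bandwidths.

Section \ref{sec:2} describes the algorithms and collects the tools. Section \ref{sec:3} contains the upper bounds, including the bound of order $T/\sqrt m$ for independent features. Section \ref{sec:4} shows that this order is exact and that convex rules fail. Section \ref{sec:5} lists the remaining questions.

\section{Preliminaries}\label{sec:2}
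The sequence $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, $t\le T$, is arbitrary but fixed in advance, with $\|x_t\|\le1$ and $|y_t|\le 1$. Norms without a subscript are Euclidean or operator norms, and $e_i$ are the standard basis vectors. For a vector of predictions $z\in\mathbb R^T$ and a function $f$ put
\[ \Loss(z)=\sum_{t=1}^T(y_t-z_t)^2,\qquad \Loss(f)=\sum_{t=1}^T(y_t-f(x_t))^2.\]
Let $\mathcal H_\gamma$ be the RKHS of $k_\gamma(x,x')=e^{-\gamma\|x-x'\|^2}$. Fix an interval $[\gamma_-,\gamma_+]\supset[1,2]$ with $\gamma_->0$. The comparator class is
\[ \mathcal B_R=\bigcup_{\gamma\in[\gamma_-,\gamma_+]}\{f\in\mathcal H_\gamma:\|f\|_{\mathcal H_\gamma}\le R\}.\]
A dictionary consists of $N$ values $\gamma_j\in[\gamma_-/2,2\gamma_+]$. Throughout the paper
\[ L=\ln T,\qquad T^\kappa\le m\le T^{1-\kappa},\qquad N\le L^{1/\kappa},\]
where $\kappa\in(0,1/2)$ is fixed and may be arbitrarily small. The horizon $T$ is assumed to exceed a threshold depending only on $\kappa$ and $\gamma_\pm$. Positive constants $c$, $C$, and those in $O(\cdot)$, depend only on $\gamma_\pm$ and may change from line to line. None of them depends on $d$.

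Given features $\phi_t\in\mathbb R^n$ and $\lambda>0$, put
\[ S_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad w_t=S_{t-1}^{-1}\sum_{s<t}y_s\phi_s,\qquad \tau_t=\phi_t^\top S_t^{-1}\phi_t\in[0,1).\]
We call $w_t$ the ridge vector. It minimizes $\lambda\|w\|^2+\sum_{s<t}(y_s-\langle w,\phi_s\rangle)^2$. The VAW prediction is
\begin{equation}\label{2.1}
z_t=\phi_t^\top S_t^{-1}\sum_{s<t}y_s\phi_s=(1-\tau_t)\langle w_t,\phi_t\rangle.
\end{equation}
For all $w\in\mathbb R^n$ we have, by \cite[Sections 11.7, 11.8]{CBL},
\begin{gather}
\Loss(z)\le\sum_{t=1}^T(y_t-\langle w,\phi_t\rangle)^2+\lambda\|w\|^2+\ln\det(S_T/\lambda),\label{2.2}\\
\sum_{t=1}^T\tau_t\le\ln\det(S_T/\lambda)\le n\ln\Bigl(1+\frac{1}{\lambda n}\sum_{t=1}^T\|\phi_t\|^2\Bigr).\label{2.3}
\end{gather}

Take independent $g_k\sim\mathcal N(0,I_d)$ and $b_k\sim U(0,2\pi)$, and define the normalized features
\[ \Phi_\gamma(x)=\sqrt{2/m}\,\bigl(\cos(\sqrt{2\gamma}\langle g_k,x\rangle+b_k)\bigr)_{k=1}^m,\qquad \|\Phi_\gamma(x)\|^2\le 2.\]
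The expert $z(\gamma)\in\mathbb R^T$ is VAW with the features $\Phi_\gamma(x_t)$ and parameter $\lambda$. Because of the normalization, the value used in the experiments of \cite{RG} corresponds to $\lambda=1/m$.

Let $\widehat K_t(\gamma)$ be the Gram matrix of $\Phi_\gamma(x_1),\dots,\Phi_\gamma(x_t)$. Its mean is $K_t(\gamma)=(k_\gamma(x_i,x_j))_{i,j\le t}$. The dual form of (\ref{2.1}) is
\begin{equation}\label{2.4}
z_t(\gamma)=-\lambda e_t^\top(\lambda I+\widehat K_t(\gamma))^{-1}(y_1,\dots,y_{t-1},0)^\top.
\end{equation}
Replacing $\widehat K_t$ by $K_t$, we get the exact kernel expert $z^\infty(\gamma)$. Both predictions are at most $\sqrt T$ in absolute value.

By \cite[Lemma 1]{RG}, for $f\in\mathcal H_\gamma$ there is a random vector $w$ with $\E\|w\|^2=\|f\|^2_{\mathcal H_\gamma}$ such that $\langle w,\Phi_\gamma(x)\rangle$ has mean $f(x)$ and variance at most $2\|f\|^2_{\mathcal H_\gamma}/m$. Hence (\ref{2.2}) and (\ref{2.3}) give
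\begin{align}
\E\Loss(z(\gamma))&\le\Loss(f)+(\lambda+2T/m)\|f\|^2_{\mathcal H_\gamma}+2T/\lambda,\label{2.5}\\
\Loss(z^\infty(\gamma))&\le\Loss(f)+\lambda\|f\|^2_{\mathcal H_\gamma}+T/\lambda.\label{2.6}
\end{align}
For (\ref{2.6}) we apply them in the span of the functions $k_\gamma(x_t,\cdot)$.

The prediction $\widehat y_t$ of VAW$^2$ is that of VAW with parameter $1$ and the features $(z_t(\gamma_j))_j\in\mathbb R^N$. Its log-determinant in (\ref{2.3}) is at most $N\ln(1+T^2)$, so
\begin{equation}\label{2.7}
\Loss(\widehat y)\le\Loss\Bigl(\sum_j\alpha_jz(\gamma_j)\Bigr)+\|\alpha\|^2+N\ln(1+T^2),\qquad\alpha\in\mathbb R^N.
\end{equation}
The features are called \emph{common} if all experts use one sample $(g_k,b_k)_{k\le m}$, and \emph{independent} if each expert draws its own. In both cases a round takes $O(Nm(m+d))$ operations.

We need one concentration inequality. Let $\xi_k\in\mathbb C^n$ be independent, with $\|\xi_k\|^2\le W$ and $\|\sum_k\E\xi_k\xi_k^*\|\le V$. Then
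\begin{equation}\label{2.8}
\P\Bigl(\Bigl\|\sum_k(\xi_k\xi_k^\top-\E\xi_k\xi_k^\top)\Bigr\|\ge uV\Bigr)\le 2n\exp\Bigl(-\frac{u^2V}{4W}\Bigr),\qquad 0<u\le1.
\end{equation}
This follows from the rectangular matrix Bernstein inequality \cite[Theorem 1.6]{Tropp2012}, since the summands have norm at most $2W$ and the variance parameter is at most $WV$.

For the upper bounds we use a geometric grid. Put $\theta=1/(50L)$, $p=\lceil 2L\rceil$, $h=\theta/(3p)$, $J=\lfloor h^{-1}\ln(\gamma_+/\gamma_-)\rfloor$, and
\begin{equation}\label{2.9}
\gamma_j=\gamma_-e^{jh},\quad -p<j\le J+p.
\end{equation}
This dictionary has $N=O(L^2)$ elements.

\begin{lemma}\label{lem:1}
Let $\gamma\in[\gamma_-,\gamma_+]$ and $\gamma_i\le\gamma<\gamma_{i+1}$. There is a vector $\alpha(\gamma)\in[-1,1]^N$, with at most $2p$ nonzero entries, such that
\[ \Bigl|F(\gamma)-\sum_j\alpha_j(\gamma)F(\gamma_j)\Bigr|\le T^{-2}\]
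whenever $s\mapsto F(\gamma_ie^s)$ is holomorphic and bounded by $4\sqrt T$ on the disc $|s|\le\theta$.
\end{lemma}
\begin{proof}
Take the Lagrange weights at $s=\ln(\gamma/\gamma_i)\in[0,h)$ for the nodes $lh$, $-p<l\le p$. By Hermite's formula \cite[Theorem 11.1]{Trefethen}, the error equals
\[ \frac1{2\pi\mathrm i}\oint_{|\zeta|=\theta}\frac{F(\gamma_ie^\zeta)}{\zeta-s}\prod_l\frac{s-lh}{\zeta-lh}\,d\zeta.\]
Here $|s-lh|\le\theta/3$, while $|\zeta-lh|$ and $|\zeta-s|$ are at least $2\theta/3$. So the error is at most $6\sqrt T\,4^{-p}\le T^{-2}$.

Put $u=s/h$ and $\delta=1-u$. The weight of a node $l\ge1$ has absolute value
\[ \frac{\prod_{k\ne l}|u-k|}{(p-1+l)!\,(p-l)!}\le\frac{\prod_{k\ne1}|u-k|}{p!\,(p-1)!}=\frac{(p-\delta)\prod_{k=1}^{p-1}(k^2-\delta^2)}{p!\,(p-1)!}\le1.\]
The case $l\le0$ is symmetric.
\end{proof}

\section{Main results}\label{sec:3}
In this section the dictionary is (\ref{2.9}), and
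\begin{equation}\label{3.1}
C_1TL/m\le\lambda\le T,
\end{equation}
where $C_1\ge32$ is a sufficiently large constant. In particular, $\lambda\ge1$. The matrices $K_t(\gamma e^s)$ and $\widehat K_t(\gamma e^s)$ extend to entire functions of $s$. To interpolate the experts, we show that (\ref{2.4}) has no poles near $s=0$.

\begin{lemma}\label{lem:2}
For each $\gamma\in[\gamma_-,\gamma_+]$,
\[ \|(\lambda I+K_t(\gamma e^s))^{-1}\|\le4/\lambda\quad\text{for all } t\le T,\ s\in\mathbb C,\ |s|\le\theta.\]
With probability at least $1-T^{-2}$ the same statement holds for $\widehat K_t$.
\end{lemma}
\begin{proof}
Let $|s|\le2\theta$. Put $H=\lambda I+K_T(\gamma)$ and $D=\operatorname{diag}\bigl(\exp(\gamma(e^s-1)\|x_i\|^2)\bigr)$, so that $\|D-I\|=O(1/L)$. Then
\begin{equation}\label{3.2}
M(s):=DK_T(\gamma e^s)D=\sum_{l\ge0}e^{ls}P_l,\qquad (P_l)_{ij}=e^{-\gamma\|x_i\|^2-\gamma\|x_j\|^2}\frac{(2\gamma\langle x_i,x_j\rangle)^l}{l!}.
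\end{equation}
The matrices $P_l$ are positive semidefinite, their sum is $K_T(\gamma)$, and $\|P_l\|\le T(2\gamma_+)^l/l!$. Thus $\sum_{l>L}|e^{ls}-1|\,\|P_l\|=o(1)$. For $l\le L$ we have $|e^{ls}-1|\le e^{1/25}-1<1/20$. By the Cauchy-Schwarz inequality, $\|\sum a_lA_l\|\le\max|a_l|\,\|\sum A_l\|$ for $A_l\succeq0$ and $a_l\in\mathbb C$. Therefore
\begin{equation}\label{3.3}
\|H^{-1/2}(\lambda D^2+M(s))H^{-1/2}-I\|\le1/20+o(1)\le1/4.
\end{equation}

If $\|H^{-1/2}AH^{-1/2}-I\|\le1/2$, then $\operatorname{Re}v^*Av\ge\lambda\|v\|^2/2$ for all $v\in\mathbb C^T$. Every principal submatrix of $A$ then has an inverse of norm at most $2/\lambda$. Take $A=D(\lambda I+K_T(\gamma e^s))D$. Since $D$ is diagonal and $\|D\|^2\le2$, the first assertion follows. For the second one it is enough to prove that, with probability at least $1-T^{-2}$,
\begin{equation}\label{3.4}
\sup_{|s|\le\theta}\|H^{-1/2}(D\widehat K_T(\gamma e^s)D-M(s))H^{-1/2}\|\le1/4.
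\end{equation}

The matrix $D\widehat K_T(\gamma e^s)D$ is the average of $m$ independent copies of $\psi\psi^\top$, where
\[ \psi_i=\sqrt2D_{ii}\cos\bigl(\sqrt{2\gamma}\,e^{s/2}\langle g,x_i\rangle+b\bigr),\qquad |\psi_i|\le2\exp(C\theta|\langle g,x_i\rangle|).\]
For complex $\zeta,\zeta'$,
\[ 2\E\cos(\zeta\langle g,x\rangle+b)\cos(\zeta'\langle g,x'\rangle+b)=\exp\bigl(-\zeta^2\|x\|^2/2-\zeta'^2\|x'\|^2/2+\zeta\zeta'\langle x,x'\rangle\bigr).\]
Hence $\E\psi\psi^\top=M(s)$ and $\E\psi\psi^*=M(\operatorname{Re}s)$. By (\ref{3.3}), $M(\operatorname{Re}s)\preceq2H$.

The event $\mathcal G=\{\max_i|\langle g,x_i\rangle|\le L\}$ does not depend on $s$, and fails with probability at most $2Te^{-L^2/2}$. The vector $\xi=H^{-1/2}\psi\mathbf 1_{\mathcal G}$ satisfies $\|\xi\|^2\le CT/\lambda$ and $\E\xi\xi^*\preceq2I$. For its $m$ copies put
\[ \Delta(s)=\frac1m\sum_{k=1}^m\xi_k\xi_k^\top-\E\xi\xi^\top.\]
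By (\ref{2.8}) and (\ref{3.1}), $\P(\|\Delta(s)\|>1/20)\le2Te^{-cm\lambda/T}\le T^{-5}$. Since $\|\Delta(s)\|\le CT$, we get $\E(\|\Delta(s)\|-1/20)_+\le CT^{-4}$. By Markov's inequality, the mean of $\|\Delta\|$ over the circle $|s|=2\theta$ is at most $1/10$ with probability at least $1-CT^{-4}$. The function $\Delta$ is holomorphic, so on this event Cauchy's formula gives $\sup_{|s|\le\theta}\|\Delta(s)\|\le1/5$.

It remains to remove the truncation. It affects one of the $m$ copies with probability at most $2mTe^{-L^2/2}$. It changes the mean by at most $(\E\|\psi\|^4\,\P(\mathcal G^c))^{1/2}=o(1)$, because $\E\|\psi\|^4\le CT^2$. This proves (\ref{3.4}).
\end{proof}

With common features, one sample defines the experts $z(\gamma)$ for all $\gamma$. The algorithm runs only $O(\ln^2T)$ of them, but competes with all.

\begin{theorem}\label{th:1}
Let the features be common. With probability at least $1-1/T$,
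\begin{equation}\label{3.5}
\Loss(\widehat y)\le\min_{\gamma\in[\gamma_-,\gamma_+]}\Loss(z(\gamma))+O(\ln^3T).
\end{equation}
Moreover,
\begin{equation}\label{3.6}
\E\Loss(\widehat y)\le\inf_{f\in\mathcal B_R}\Loss(f)+(\lambda+2T/m)R^2+2T/\lambda+O(\ln^3T).
\end{equation}
For $m=\lceil\sqrt T\rceil$ and $\lambda=C_1TL/m$ the regret is $O((1+R^2\ln T)\sqrt T)$.
\end{theorem}
\begin{proof}
With probability at least $1-NT^{-2}\ge1-1/T$, the second assertion of Lemma \ref{lem:2} holds for all of $\gamma_0,\dots,\gamma_J$. By (\ref{2.4}), Lemma \ref{lem:1} then applies to $F=z_t(\cdot)$ for all $t$ and $\gamma$. Since $|y_t-z_t(\gamma)|\le2\sqrt T$, we get
\begin{equation}\label{3.7}
\Loss\Bigl(\sum_j\alpha_j(\gamma)z(\gamma_j)\Bigr)\le\Loss(z(\gamma))+1.
\end{equation}
Now (\ref{2.7}) and $\|\alpha(\gamma)\|^2\le2p$ give (\ref{3.5}). On the exceptional event use (\ref{2.7}) with $\alpha=0$, which gives $\Loss(\widehat y)\le T+O(L^3)$. Thus $\E\Loss(\widehat y)\le\E\Loss(z(\gamma))+O(L^3)$ for every $\gamma\in[\gamma_-,\gamma_+]$, and (\ref{2.5}) implies (\ref{3.6}).
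\end{proof}

With independent features the experts do not lie on one analytic curve. We interpolate the exact experts instead and pay for the deviations. The comparator may have a large loss, so we need the bias of an expert to be much smaller than its standard deviation.

\begin{lemma}\label{lem:3}
Put $\varepsilon=T/(m\lambda)$. For every $\gamma>0$,
\[ \|\E z(\gamma)-z^\infty(\gamma)\|\le CL^5\varepsilon\sqrt T,\qquad \E\|z(\gamma)-z^\infty(\gamma)\|^2\le CL^5\varepsilon T.\]
\end{lemma}
\begin{proof}
Consider the Cholesky factorizations $\lambda I+K_T=GG^\top$ and $\lambda I+\widehat K_T=\widehat G\widehat G^\top$ with lower triangular factors. The vectors $r=\sqrt\lambda G^{-1}y$ and $\widehat r=\sqrt\lambda\widehat G^{-1}y$ have norm at most $\sqrt T$. The leading $t\times t$ block of $\widehat G$ is the Cholesky factor of $\lambda I+\widehat K_t$, so (\ref{2.4}) gives
\[ y_t-z_t=\sqrt\lambda\,\widehat G_{tt}^{-1}\,\widehat r_t+(1-\lambda\widehat G_{tt}^{-2})y_t,\qquad\lambda\le\widehat G_{tt}^2\le\lambda+2.\]
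Hence $\|y-z-\widehat r\|\le C\sqrt T/\lambda\le C\varepsilon\sqrt T$. The same holds for $y-z^\infty-r$. It suffices to prove the two estimates for $\widehat r-r$.

The matrix $\Delta=G^{-1}(\widehat K_T-K_T)G^{-\top}$ has zero mean and norm at most $2T$. By (\ref{2.8}) with $W=2\varepsilon$ and $V=1$, we have $\P(\|\Delta\|^2\ge32L\varepsilon)\le2T^{-3}$. Since $\varepsilon\ge1/T$,
\begin{equation}\label{3.8}
\E\|\Delta\|^2\le CL\varepsilon.
\end{equation}

Next we use a perturbation argument for the Cholesky factor (cf.\ \cite{Drmac1994}). Let $\mathcal T(A)$ be the lower triangular part of $A$ with the diagonal halved. By dyadic splitting, the strictly lower part of $A$ is a sum of $\lceil\log_2T\rceil$ matrices, each formed by blocks of $A$ with disjoint rows and disjoint columns. So $\|\mathcal T(A)\|\le\ell\|A\|$, where $\ell=\lceil\log_2T\rceil+1$.

Assume that $\|\Delta\|\le1/(4\ell^2)$. Then $X\mapsto\mathcal T(\Delta-XX^\top)$ maps the ball $\|X\|\le2\ell\|\Delta\|$ of lower triangular matrices into itself. By Brouwer's theorem it has a fixed point $X$. We have $(I+X)(I+X)^\top=I+\Delta$ and $\|X\|\le1/2$. Thus $\widehat G=G(I+X)$ and $\widehat r=(I+X)^{-1}r$. The bounds $\|X-\mathcal T(\Delta)\|\le\ell\|X\|^2$ and $\|(I+X)^{-1}-I+X\|\le2\|X\|^2$ yield
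\begin{equation}\label{3.9}
\|\widehat r-r\|\le8\ell^2\|\Delta\|\sqrt T,\qquad\|\widehat r-r+\mathcal T(\Delta)r\|\le36\ell^4\|\Delta\|^2\sqrt T.
\end{equation}
If $\|\Delta\|>1/(4\ell^2)$, then (\ref{3.9}) follows from $\|\widehat r-r\|\le2\sqrt T$. Since $\E\mathcal T(\Delta)r=0$, the estimates (\ref{3.8}) and (\ref{3.9}) finish the proof.
\end{proof}

\begin{theorem}\label{th:2}
For any joint law of the samples of different experts, and in particular for independent features,
\[ \E\Loss(\widehat y)\le\inf_{f\in\mathcal B_R}\Loss(f)+\lambda R^2+O\Bigl(\frac{T^2\ln^7T}{m\lambda}\Bigr).\]
For $\lambda=T/\sqrt m$ the regret is $O((R^2+\ln^7T)\,T/\sqrt m)$.
\end{theorem}
\begin{proof}
Fix $\gamma\in[\gamma_-,\gamma_+]$ and put
\[ u=\sum_j\alpha_j(\gamma)z^\infty(\gamma_j),\qquad\delta=\sum_j\alpha_j(\gamma)\bigl(z(\gamma_j)-z^\infty(\gamma_j)\bigr).\]
As in (\ref{3.7}), Lemmas \ref{lem:1} and \ref{lem:2} give $\Loss(u)\le\Loss(z^\infty(\gamma))+1$. By (\ref{2.6}) with $f=0$, this implies $\|y-u\|\le2\sqrt T$. The vector $u$ is deterministic and $\sum_j|\alpha_j(\gamma)|\le2p$. So, by Lemma \ref{lem:3},
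\[ \E\Loss(u+\delta)\le\Loss(u)+4\sqrt T\,\|\E\delta\|+\E\|\delta\|^2\le\Loss(z^\infty(\gamma))+1+CL^7\varepsilon T.\]
Apply (\ref{2.6}) and (\ref{2.7}), and note that $\varepsilon T\ge T/\lambda\ge1$.
\end{proof}

Thus, off the grid, Theorem \ref{th:2} has $T/\sqrt m$ where (\ref{2.5}) has $T/m$. The next section shows that this cannot be avoided.

\section{Lower bounds}\label{sec:4}
In this section the dictionary is arbitrary, (\ref{3.1}) is not assumed, and $d=T$. In all lemmas and theorems $y_t=f(x_t)$ for some $f\in\mathcal B_1$, so the regret equals the loss. Since $N$ open intervals of length $1/N$ cannot cover $[1,2]$, we can choose
\[ \gamma_*\in[1,2],\qquad\min_j|\gamma_j-\gamma_*|\ge1/(2N).\]
The function $f_*(x)=e^{-\gamma_*\|x\|^2}$ has unit norm in $\mathcal H_{\gamma_*}$.

Consider an expert $\gamma$ of the dictionary, and put $v=\Phi_\gamma(0)$. This vector depends only on the phases $b_k$. By Chebyshev's inequality, $\|v\|^2\ge1/2$ with probability at least $1-C/m$. For $r\in[1/12,1]$ write
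\begin{equation}\label{4.1}
\Phi_\gamma(\sqrt r\,e_i)=qv+\xi_i,\qquad q=e^{-\gamma r}.
\end{equation}
Given the phases, the coordinates $\xi_{ik}$ are centered and independent over all $i$ and $k$. Also,
\[ |\xi_{ik}|\le\sqrt{8/m},\qquad\operatorname{Var}\xi_{ik}=\frac{(1-q^2)(1-q^2\cos2b_k)}m\in\Bigl[\frac cm,\frac2m\Bigr].\]
So these variables have bounded kurtosis. By expanding the fourth power we see that any affine function $U$ of independent variables of this kind satisfies
\begin{equation}\label{4.2}
\E U^4\le C(\E U^2)^2.
\end{equation}

We begin with weak regularization: $1/m\le\lambda\le T/\sqrt m$. Put $\Lambda=\lambda+T/m$, $T_0=\lfloor T/3\rfloor$ and $n=\lfloor T_0/\lceil\Lambda\rceil\rfloor$. The labels are $f_*(x_t)$, and the inputs come in three stages:
\begin{itemize}
\item the origin, $T_0$ times;
\item each of $e_1,\dots,e_n$, repeated $\lceil\Lambda\rceil$ times;
\item the new vectors $e_{n+1},e_{n+2},\dots$, once each, in the remaining rounds.
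\end{itemize}
The third stage has at least $T/3$ rounds. The first two stages force every expert to have a long ridge vector, although $f_*$ has unit norm.

\begin{lemma}\label{lem:4}
For each expert and each round $t$ of the third stage, the ridge vector satisfies $|\langle w_t,v\rangle|\le3$. With probability at least $1-C/m$,
\[ \|w_t\|^2\ge\frac{cT}{\Lambda N^2L^2}.\]
\end{lemma}
\begin{proof}
Put $w=w_t$ and $a=\langle w,v\rangle$. Comparing the ridge objective at $w$ and at $0$, we get $T_0(1-a)^2\le T$. So $|a|\le3$.

Let $n_i$ be the number of occurrences of $e_i$ before round $t$. Use (\ref{4.1}) with $r=1$, and put
\[ T_1=\sum_in_i,\qquad u=\sum_in_i\xi_i,\qquad M=\sum_in_i\xi_i\xi_i^\top,\qquad Q=\sum_in_i^2\in[cT\Lambda,2T\Lambda].\]
Let $\Pi$ be the orthogonal projection onto $v^\perp$. We claim that, with probability at least $1-C/m$,
\begin{equation}\label{4.3}
\|v\|^2\ge1/2,\qquad\|M\|\le CL\Lambda,\qquad cT\Lambda\le\|\Pi u\|^2\le\|u\|^2\le CT\Lambda.
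\end{equation}
Condition on the phases. We have $\|\E M\|\le2T/m\le2\Lambda$, so the bound on $M$ follows from (\ref{2.8}) with $W=16\Lambda$ and $V=200L\Lambda$. The coordinates of $u$ are independent and centered, with variances in $[cQ/m,2Q/m]$. By (\ref{4.2}), $\operatorname{Var}\|u\|^2\le CQ^2/m$. Moreover, $\E\|u-\Pi u\|^2\le2Q/m$. The inequalities of Chebyshev and Markov give the bounds on $u$.

Put $\rho_0=1-a$ and $\rho=e^{-\gamma_*}-qa$. The normal equations for $w$ read
\begin{equation}\label{4.4}
(\lambda I+M)w=\bigl(T_0\rho_0+qT_1\rho-q\langle w,u\rangle\bigr)v+\rho u.
\end{equation}
Assume (\ref{4.3}) and put $\omega=L\|w\|\sqrt{\Lambda/T}$. Applying $\Pi$ to (\ref{4.4}), we get $|\rho|\le C\omega$. Using (\ref{4.4}) again, together with $\Lambda\le T$, we get
\[ T_0|\rho_0|\le T_1|\rho|+\|w\|\,\|u\|+\sqrt2\bigl(CL\Lambda\|w\|+|\rho|\,\|u\|\bigr)\le CT\omega.\]
On the other hand, $|\rho-q\rho_0|=|e^{-\gamma_*}-e^{-\gamma}|\ge c/N$. Hence $\omega\ge c/N$.
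\end{proof}

\begin{lemma}\label{lem:5}
Let the features be independent and $1/m\le\lambda\le T/\sqrt m$. On the three-stage sequence,
\[ \E\Loss(\widehat y)\ge\frac{cT^2}{(m\lambda+T)N^3L^2}.\]
\end{lemma}
\begin{proof}
Fix a round $t$ of the third stage. Let $\mathcal F$ be generated by the phases and frequencies of all experts, except for the coordinates of the frequencies along $x_t$. The ridge vectors $w_j$ of the experts and the ridge vector $\beta$ of the second level are $\mathcal F$-measurable.

Given $\mathcal F$, the variables $\mu_j=\langle w_j,\Phi_{\gamma_j}(x_t)\rangle$ are independent. Their conditional means are at most $3$ in absolute value, and their conditional variances satisfy $\sigma_j^2\ge c\|w_j\|^2/m$. By Lemma \ref{lem:4}, on an $\mathcal F$-measurable event of probability at least $1-CN/m\ge1/2$,
\[ \min_j\sigma_j^2\ge\nu:=\frac{cT}{m\Lambda N^2L^2},\qquad\nu\le1.\]
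On this event put
\[ U=\sum_j\beta_j\mu_j-y_t,\qquad A=\sum_j|\beta_j\mu_j|,\qquad s^2=\E(U^2\mid\mathcal F).\]
Independence gives $s^2\ge\sum_j\beta_j^2\sigma_j^2$. Therefore
\[ \E(A\mid\mathcal F)\le\sum_j|\beta_j|(3+\sigma_j)\le4s\sqrt{N/\nu}.\]
Since $e^{-2}\le y_t\le|U|+A$, it follows that $s\ge c\sqrt{\nu/N}$. By (\ref{4.2}) and the Paley-Zygmund inequality, $\P(|U|\ge s/2\mid\mathcal F)\ge c$. Applying Markov's inequality to $A$, we find a constant $C_2$ such that the event
\begin{equation}\label{4.5}
s\ge c\sqrt{\nu/N},\qquad|U|\ge s/2,\qquad A\le C_2s\sqrt{N/\nu}
\end{equation}
has probability at least $c$. So the expected number of rounds with (\ref{4.5}) is at least $cT$.

It remains to account for the factors $1-\tau_t$ in (\ref{2.1}). Let $\overline\tau_t$ be the sum of the numbers $\tau_t$ over the $N$ experts and the second level. Then $|\widehat y_t-\sum_j\beta_j\mu_j|\le\overline\tau_tA$. If (\ref{4.5}) holds and $\overline\tau_t\le\sqrt{\nu/N}/(4C_2)$, then
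\[ |\widehat y_t-y_t|\ge s/4\ge c\sqrt{\nu/N}.\]
By (\ref{2.3}),
\[ \sum_t\overline\tau_t\le Nm\ln\Bigl(1+\frac{2T}{m\lambda}\Bigr)+N\ln(1+T^2)\le CNL\,\frac T\Lambda.\]
For the last inequality consider the cases $\lambda\ge T/m$ and $1/m\le\lambda<T/m$ separately. So the number of rounds in which $\overline\tau_t$ exceeds the above threshold is always at most
\[ CN^{5/2}L^2\sqrt{mT/\Lambda}\le CN^{5/2}L^2m=o(T).\]
We conclude that $\E\Loss(\widehat y)\ge cT\nu/N$.
\end{proof}

Strong regularization suppresses this noise, but makes the experts slow to react. The next lemma shows that signed weights do not repair this.

\begin{lemma}\label{lem:6}
Let $\lambda\ge T/\sqrt m$. There is a sequence labeled by some $f\in\mathcal B_1$ on which
\[ \E\Loss(\widehat y)\ge\frac{cT}{\sqrt m\,L^2}.\]
\end{lemma}
\begin{proof}
Put $B=\lfloor T/(8\sqrt m)\rfloor$ and $n=\lfloor T/B\rfloor$. Take independent uniform signs $\epsilon_i$, and let
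\begin{equation}\label{4.6}
f(x)=\sqrt{2/n}\,e^{-\|x\|^2}\sum_{i=1}^n\epsilon_i\langle x,e_i\rangle.
\end{equation}
The term $l=1$ of the kernel expansion in (\ref{3.2}) shows that $\|f\|_{\mathcal H_1}\le1$. Block $i\le n$ consists of $B$ rounds with the input $e_i$ and the label $\epsilon_i\eta$, where $\eta=e^{-1}\sqrt{2/n}$. In the remaining rounds the input is $0$. It suffices to bound the loss on average over the signs.

Fix a block $i$ and number its rounds by $k=0,\dots,B-1$. Let $\beta$ be the second-level ridge vector at its start; then $\|\beta\|\le\sqrt T$. By the Sherman-Morrison formula, expert $j$ predicts
\[ Z_{kj}=\frac{\mu_j+kh_j\epsilon_i\eta}{1+(k+1)h_j},\qquad0\le h_j\le\frac2\lambda\le\frac1{4B},\]
where $\mu_j$ is its ridge prediction at $k=0$, and $|\mu_j|\le\sqrt{2T}$. Put $r(k)=\epsilon_i\eta-\sum_j\beta_jZ_{kj}$. The quantities $\beta$, $\mu_j$, $h_j$ do not depend on $\epsilon_i$. Hence $|r(0)|\ge\eta$ with probability at least $1/2$.

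Assume that $|r(0)|\ge\eta$. The function $r$ is holomorphic and bounded by $T^2$ on the disc $|k|\le2B$. So its Taylor polynomial $P$ of degree $\ell=\lceil3\log_2T\rceil$ satisfies $|r-P|\le1/T\le\eta/8$ on $[0,B-1]$. On this interval, A.\,A.~Markov's inequality for polynomials states that $\max|P'|\le2\ell^2\max|P|/(B-1)$. Thus $|P|\ge\frac12\max|P|\ge7\eta/16$ on a subinterval of length $(B-1)/(4\ell^2)$. There $|r|\ge\eta/4$, and
\begin{equation}\label{4.7}
\|r\|^2:=\sum_{k=0}^{B-1}r(k)^2\ge cB\eta^2/L^2.
\end{equation}

We now show that in most blocks the second level stays close to $\beta$. Let $S$ be its matrix before the block. Let $\zeta_k=(Z_{kj})_j$, and let $Z_{\le k}$ be the matrix with rows $\zeta_0^\top,\dots,\zeta_k^\top$. By (\ref{2.1}),
\[ \widehat y_k-\langle\beta,\zeta_k\rangle=\zeta_k^\top(S+Z_{\le k}^\top Z_{\le k})^{-1}Z_{\le k}^\top\bigl(r(0),\dots,r(k-1),r(k)-\epsilon_i\eta\bigr)^\top.\]
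The absolute value of this expression is at most $(\zeta_k^\top S^{-1}\zeta_k)^{1/2}(\|r\|+\eta)$.

Call the block quiet if the second-level determinant grows in it by a factor of at most $5/4$. In a quiet block $\sum_k\zeta_k^\top S^{-1}\zeta_k\le1/4$, since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. So the vector of prediction errors in this block has norm at least $(\|r\|-\eta)/2$. Under (\ref{4.7}) the loss of a quiet block is thus at least $cB\eta^2/L^2$.

By (\ref{2.3}), only $O(NL)=o(n)$ blocks are not quiet. The expected number of quiet blocks with $|r(0)|\ge\eta$ is therefore at least $n/4$. The expected loss is at least $cnB\eta^2/L^2\ge cB/L^2$.
\end{proof}

\begin{theorem}\label{th:3}
Let the features be independent. For every dictionary and every $\lambda\ge1/m$ there are $f\in\mathcal B_1$ and a sequence with $\Loss(f)=0$ such that
\[ \E\Loss(\widehat y)\ge\frac{c}{N^3\ln^2T}\,\frac T{\sqrt m}.\]
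If $1/m\le\lambda\le T/m$, the right-hand side can be replaced by $cT/(N^3\ln^2T)$.
\end{theorem}
\begin{proof}
For $\lambda\le T/\sqrt m$ apply Lemma \ref{lem:5}, noting that $m\lambda+T\le2T\sqrt m$. If $\lambda\le T/m$, then even $m\lambda+T\le2T$. For $\lambda\ge T/\sqrt m$ apply Lemma \ref{lem:6}.
\end{proof}

Theorems \ref{th:2} and \ref{th:3} match up to logarithmic factors. For $m\propto\sqrt T$ they give the rate $T^{3/4}$, and no choice $m=T^a$ with $0<a<1$ restores the rate $T^{1/2}$.

The rate $T^{1/2}$ of Theorem \ref{th:1} cannot be improved by any algorithm. Indeed, for $x_t=e_t$ and $y_t=\epsilon_t$ every algorithm has expected loss at least $T$, while the function (\ref{4.6}) with $n=T$ has loss at most $T-c\sqrt T$.

Finally, we replace the second level by any rule whose predictions satisfy
\begin{equation}\label{4.8}
\widetilde y_t\le\max\{0,\max_jz_t(\gamma_j)\}.
\end{equation}
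This covers all convex combinations of the expert predictions or of their truncations, even with weights that depend on $y_t$. In particular, it covers the VAW-EWA algorithm of \cite{RG}.

\begin{theorem}\label{th:4}
For every dictionary there are $f\in\mathcal B_1$ and a sequence with $\Loss(f)=0$ such that
\[ \E\Loss(\widetilde y)\ge cT/N^4\]
for every $\lambda>0$, every joint law of the samples of different experts, and every rule satisfying (\ref{4.8}).
\end{theorem}
\begin{proof}
Put $r=\ln2/(4\gamma_*)$. Let $x_t=\sqrt{r_t}\,e_t$ and $y_t=f_*(x_t)$, where $r_t$ repeats the pattern $0,2r,2r,r$. We show that in a round $t=4k\ge T/2$ all experts are likely to underestimate the label.

Fix an expert $\gamma$. By (\ref{4.1}), $\Phi_\gamma(x_s)=u_sv+\xi_s$, where $u_s=e^{-\gamma r_s}$ and $\xi_s=0$ if $r_s=0$. In this proof $u=(u_s)_{s<t}$, $y=(y_s)_{s<t}$, and $\Xi$ is the matrix with rows $\xi_s^\top$, $s<t$.

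Let $a_*=\langle y,u\rangle/\|u\|^2>0$ be the least squares coefficient, and put $\eta=(\gamma-\gamma_*)r$. Before round $t$ the values $0$, $2r$, $r$ occur $k$, $2k$, $k-1$ times. The corresponding ratios $y_s/y_t$ are $2^{1/4}$, $2^{-1/4}$, $1$, and the ratios $u_s/u_t$ are $2^{1/4}e^\eta$, $2^{-1/4}e^{-\eta}$, $1$. Hence
\begin{equation}\label{4.9}
\frac{a_*u_t}{y_t}=\frac{2\sqrt2\,k\cosh\eta+k-1}{2\sqrt2\,k\cosh2\eta+k-1}\le\frac{2\cosh\eta+1}{2\cosh2\eta+1}=\frac1{2\cosh\eta-1}\le1-\frac c{N^2},
\end{equation}
whatever the sign of $\gamma-\gamma_*$.

It remains to compare the expert with $a_*u_t$. Put $Q=T^{\kappa/8}$ and $\delta=1/m+Q\sqrt{m/T}\le2T^{-3\kappa/8}$. Given the phases, $\E\Xi^\top\Xi$ is diagonal with entries in $[cT/m,2T/m]$, and both $\E\|\Xi^\top u\|^2$ and $\E\|\Xi^\top y\|^2$ are at most $2T$. By (\ref{2.8}) and Markov's inequality, with probability at least $1-C/Q^2$,
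\[ \|v\|^2\ge\frac12,\qquad\frac{cT}mI\preceq\Xi^\top\Xi\preceq\frac{4T}mI,\qquad\|\Xi^\top u\|,\ \|\Xi^\top y\|\le Q\sqrt T.\]
Assume these bounds. Let $w$ be the ridge vector and $a=\langle w,v\rangle$. The ridge objective $\lambda\|w\|^2+\|y-au-\Xi w\|^2$ is at most $T$. The $k\ge T/8$ rounds at the origin give $|a|\le4$. Then $\|\Xi w\|\le6\sqrt T$ and $\|w\|\le C\sqrt m$. So the inner products of $\Xi w$ with $u$ and $y$ are $O(T\delta)$.

The same is true for the projection $w'=av/\|v\|^2$ of $w$. It has the same value of $a$, and $\|w'\|\le\min\{\|w\|,C\}$. Comparing the objective at $w$ and at $w'$, we get
\[ \|\Xi w\|^2\le\|\Xi w'\|^2+CT\delta\le CT\delta,\qquad\text{and hence}\qquad\|w\|^2\le Cm\delta.\]
Given the phases, $\xi_t$ is independent of $w$. So $|\langle w,\xi_t\rangle|\le Q\sqrt\delta$ outside a further event of probability at most $C/Q^2$.

The inner product of the normal equations with $w$ gives
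\[ 0\le\lambda\|w\|^2=\langle y-au-\Xi w,\,au+\Xi w\rangle\le a(a_*-a)\|u\|^2+CT\delta.\]
Since $\|u\|^2\ge T/8$ and $a_*>0$, it follows that $a\le a_*+C\sqrt\delta$. Now (\ref{4.9}) and $Q\sqrt\delta\le2T^{-\kappa/16}=o(N^{-2})$ imply
\[ \langle w,\Phi_\gamma(x_t)\rangle=au_t+\langle w,\xi_t\rangle\le y_t-c/N^2.\]
We may take $c<y_t=2^{-1/4}$. By (\ref{2.1}), the same bound then holds for $\max\{0,z_t(\gamma)\}$.

With probability at least $1-CN/Q^2\ge1/2$ this is true for all experts, and then $(\widetilde y_t-y_t)^2\ge c/N^4$. Summation over $t=4k\in[T/2,T]$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:5}
Signed weights allow VAW$^2$ to interpolate between its kernels. With a dictionary of polylogarithmic size this matters in the worst case, since convex rules have almost linear regret against a missing bandwidth. The price of interpolation is determined by the coupling of the random features. Up to logarithmic factors, it is $T/\sqrt m$ for independent features. For common features it is an additive $O(\ln^3T)$, and the rate proved in \cite{RG} for the dictionary extends to the whole range of bandwidths. Using common features adds no computation.

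Our lower bounds use high-dimensional inputs, so they do not by themselves explain the experiments of \cite{RG}, where $d\le21$. We have not optimized the logarithmic factors. We also leave open whether Theorem \ref{th:1} holds for weaker regularization than (\ref{3.1}), and whether it has an analogue for Laplacian kernels, whose Cauchy frequencies are too heavy-tailed for the proof of Lemma \ref{lem:2}.

\begin{thebibliography}{99}
\bibitem{Avron2017} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
\bibitem{Azoury2001} K.S. Azoury, M.K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43, 2001.
\bibitem{Bach2021} F. Bach. On the effectiveness of Richardson extrapolation in data science. SIAM J. Math. Data Sci. 3, 2021.
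\bibitem{CBL} N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
\bibitem{Drmac1994} Z. Drma\v{c}, M. Omladi\v{c}, K. Veseli\'c. On the perturbation of the Cholesky factorization. SIAM J. Matrix Anal. Appl. 15, 1994.
\bibitem{Gammerman2004} A. Gammerman, Y. Kalnishkan, V. Vovk. On-line prediction with kernels and the complexity approximation principle. UAI, 2004.
\bibitem{Gimperlein} H. Gimperlein, M. Goffeng. On the magnitude function of domains in Euclidean space. arXiv:1706.06839.
\bibitem{Glasserman1992} P. Glasserman, D.D. Yao. Some guidelines and guarantees for common random numbers. Management Science 38, 1992.
\bibitem{Jun2026} J. Jun, I. Ohn. Adaptive Bayesian online learning via expert aggregation. arXiv:2607.20239.
\bibitem{Lazaro2010} M. L\'azaro-Gredilla, J. Qui\~nonero-Candela, C.E. Rasmussen, A.R. Figueiras-Vidal. Sparse spectrum Gaussian process regression. J. Mach. Learn. Res. 11, 2010.
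\bibitem{Rahimi2007} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{RG} D.B. Rokhlin, O.V. Gurtovaya. Random feature-based double Vovk-Azoury-Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087.
\bibitem{RK} D.B. Rokhlin, G.A. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021.
\bibitem{Sahoo2019} D. Sahoo, S.C.H. Hoi, B. Li. Large scale online multiple kernel regression with application to time-series prediction. ACM Trans. Knowl. Discov. Data 13, 2019.
\bibitem{Shen2019} Y. Shen, T. Chen, G.B. Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. J. Mach. Learn. Res. 20, 2019.
\bibitem{Steinwart2006} I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inform. Theory 52, 2006.
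\bibitem{Trefethen} L.N. Trefethen. Approximation Theory and Approximation Practice. SIAM, 2013.
\bibitem{Tropp2012} J.A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{Vovk2001} V. Vovk. Competitive on-line statistics. Int. Stat. Rev. 69, 2001.
\bibitem{Vovk2006} V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. TAMC, 2006.
\bibitem{Ying2007} Y. Ying, D.-X. Zhou. Learnability of Gaussians with flexible variances. J. Mach. Learn. Res. 8, 2007.
\bibitem{Zhang2021} X. Zhang, S. Liao, J. Xu, J.-R. Wen. Regret bounds for online kernel selection in continuous kernel space. AAAI, 2021.
\end{thebibliography}

\end{document}
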